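# A SHORT PROOF OF THE LARGE DIMENSIONAL EQUIVALENT OF MARONNA'S M-ESTIMATOR WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morales-Jimenez, Couillet and McKay showed that, when the dimension and the sample size grow proportionally, Maronna's estimator computed from contaminated data is close in spectral norm to a sample covariance matrix with deterministic weights. We give a short proof, which combines a comparison principle with one resolvent computation. It assumes a bounded population covariance and outliers that are bounded in the sense of either the conference or the journal version of the theorem. It also requires i.i.d. entries with a finite fourth moment, and a lower bound on the weight function that depends on the fraction of outliers. The conference statement omits the moment condition and this lower bound, and we show that it fails without either of them.

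**Index Terms:** M-estimators of scatter, outliers, random matrices, comparison principle.

## 1. INTRODUCTION

Maronna's estimator of scatter [3] is a weighted sample covariance matrix whose weights depend on the estimator itself. This implicit definition is the main obstacle to its analysis when the dimension $N$ is comparable to the sample size $n$. For uncontaminated data, explicit equivalents were obtained in [4] for vectors with independent entries, in [5] for elliptical vectors and in [6] for Gaussian vectors. Concentration bounds followed in [7] and, for regularized estimators, in [8].

Deterministic outliers were introduced in [1]. That paper sketches a proof, and the full proof appears, under revised hypotheses, in the journal version [2]. The route is that of [5]. The estimator is rewritten in terms of $n$ coupled leave-one-out quadratic forms, which are then shown to converge uniformly to limits suggested by the deterministic equivalent of [9]. Existence of the estimator is taken from [10].

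In this work, no probabilistic estimate is applied to the estimator or to a leave-one-out version of it. We only check that the deterministic weights nearly solve the estimator's equation. Doing so for slightly larger and slightly smaller multiples of the weight function gives an exact supersolution and an exact subsolution. The estimator then exists and lies between the two, and the identity $\operatorname{tr}S^{-1}S=N$ shows that they are close. The argument needs no subsequence extraction and no lower bound on the solutions of the limiting equations. Its only external inputs are the Bai–Yin theorem and two classical moment inequalities. The moment of order $8+\eta$ assumed in [2] is reduced to order four, which is optimal.

Several ingredients are borrowed. Lemma 1 is Yates's argument for standard interference functions [11], used in [5] for existence and uniqueness. Comparison through an extremal weight already occurs in [4, 5], and a related contraction is used in [8]. Lemma 2 is a uniform version, at the origin, of an equivalent of the type in [9]; we prove it with the truncation and martingale methods of [12]. The bracketing by rescaled weight functions, closed by the trace identity, is to our knowledge new.

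## 2. PROBLEM STATEMENT

Let $N$ and $m=(1-\varepsilon_n)n$ depend on $n$, and put $c_n=N/n$. The data $z_1,\dots,z_n\in\mathbb C^N$ are
$$z_i=y_i=C_N^{1/2}x_i\quad(i\le m),\qquad z_{m+j}=a_j\quad(j\le n-m).$$
The matrix $C_N\succ0$ and the outliers $a_j\ne0$ are deterministic and may change with $n$. As usual for almost sure statements, $X=[x_1,\dots,x_m]$ is the upper-left corner of one infinite array. Its entries are i.i.d., with zero mean, unit variance and finite fourth moment.

**Assumption 1.** *As $n\to\infty$, $c_n\to c$ and $\varepsilon_n\to\varepsilon\in[0,1)$, where $0<c<1-\varepsilon$.*

**Assumption 2.** *The norm $\|C_N\|$ is bounded in $n$, and so is at least one of*
$$\text{(a)}\ \ \max_j\|a_j\|,\qquad\qquad\text{(b)}\ \ \Big\|\frac1n\sum_jC_N^{-1/2}a_ja_j^\dagger C_N^{-1/2}\Big\|.$$

Condition (a) is the upper bound of [1], read uniformly in $j$. Condition (b) is that of [2]. Neither implies the other, because $C_N$ may be arbitrarily ill conditioned.

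Call $u:[0,\infty)\to(0,\infty)$ *admissible* if it is continuous and non-increasing, and $\phi(x)=xu(x)$ increases strictly to a limit $\phi_\infty$ with
$$(1-\varepsilon)^{-1}<\phi_\infty<c^{-1}.\tag{1}$$
Maronna's estimator $\hat C_N$ is the solution $Z\succ0$ of
$$Z=\frac1n\sum_{i=1}^nu\Big(\frac1Nz_i^\dagger Z^{-1}z_i\Big)z_iz_i^\dagger.\tag{2}$$

The function $g(x)=x/(1-c\phi(x))$ is an increasing bijection of $[0,\infty)$. Define
$$v=u\circ g^{-1},\qquad\psi(x)=xv(x),\qquad h(x)=\frac{(1-\varepsilon)v(x)}{1+c\psi(x)}.$$
For $x=g(r)$ we have $1+c\psi(x)=1/(1-c\phi(r))$, so that
$$g^{-1}(x)=\frac{x}{1+c\psi(x)},\qquad xh(x)=(1-\varepsilon)\phi(g^{-1}(x)).\tag{3}$$
Thus $v$ and $h$ are positive, continuous and non-increasing, while $xv(x)$ and $xh(x)$ are strictly increasing. By (1) and (3), there is a constant $\bar\gamma>0$ with $\bar\gamma h(\bar\gamma)=1$.

## 3. MAIN RESULTS

The first statement is Theorem 1 of [1], with the two corrections explained in Section 4. All proofs are in Appendix A.

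**Theorem 1 (Spectral Norm Equivalent).** *In the model of Section 2, let Assumptions 1–2 hold and let $u$ be admissible. The system*
$$\begin{aligned}\gamma_n&=\frac1N\operatorname{tr}C_N\Big(h(\gamma_n)C_N+\frac1n\sum_lv(\alpha_{l,n})a_la_l^\dagger\Big)^{-1},\\ \alpha_{j,n}&=\frac1Na_j^\dagger\Big(h(\gamma_n)C_N+\frac1n\sum_{l\ne j}v(\alpha_{l,n})a_la_l^\dagger\Big)^{-1}a_j\qquad(j\le n-m)\end{aligned}\tag{4}$$
*has a unique positive solution. Almost surely, (2) has a unique solution $\hat C_N$ for all large $n$, and $\|\hat C_N-\hat S_N\|\to0$, where*
$$\hat S_N=\frac1n\sum_{i\le m}v(\gamma_n)y_iy_i^\dagger+\frac1n\sum_jv(\alpha_{j,n})a_ja_j^\dagger.$$

We deduce it from a statement on the weights of the two matrices. The *estimator weights* are $\hat w_i=u(\frac1Nz_i^\dagger\hat C_N^{-1}z_i)$. The *model weights* are $w_i=v(\gamma_n)$ for $i\le m$ and $w_{m+j}=v(\alpha_{j,n})$.

**Theorem 2 (Weights).** *In the model of Section 2, let Assumption 1 hold and let $u$ be admissible. Then the existence and uniqueness claims of Theorem 1 hold, and almost surely:*

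*(i) $\displaystyle\max_{i\le m}|\hat w_i-w_i|+\frac1n\sum_{i>m}|\hat w_i-w_i|\to0$;*

*(ii) if $\max_j\frac1Na_j^\dagger C_N^{-1}a_j$ is bounded in $n$, then $\displaystyle\max_{i\le n}|\hat w_i/w_i-1|\to0$.*

Part (i) requires no bound on $C_N$ or on the outliers. It gives Theorem 1 under condition (a), and part (ii) gives it under condition (b).

## 4. DISCUSSION OF THE ASSUMPTIONS

The statement in [1] asks only for $1<\phi_\infty<c^{-1}$ and a finite variance, and in that form it is false. The journal version adds (1) and a moment of order $8+\eta$. The two examples below show that the lower bound in (1) and the fourth moment cannot be weakened. They play no part in the proofs.

*The lower bound in (1).* Suppose $1<\phi_\infty\le(1-\varepsilon)^{-1}$. Take $C_N=I$, all outliers equal to one unit vector, and $\varepsilon_n\to\varepsilon$ with $\varepsilon_n\ge\varepsilon+1/N$. If $Z$ solves (2), multiply by $Z^{-1}$ and take the trace. The outlier term has rank one and is dominated by $Z$, so it contributes at most $1$. Hence
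$$1-1/N\le(1-\varepsilon_n)\phi_\infty\le1-\phi_\infty/N,$$
which is impossible. The estimator does not exist.

*The fourth moment.* Take any standardized law with infinite fourth moment, no outliers, $C_N=I$, $N=\lfloor n/4\rfloor$ and $u(x)=\min\{1,2/(1+x)\}$. Then $\hat S_N=\frac1nXX^\dagger$.

By the strong law of large numbers, for all large $n$ at least $N/3$ rows $k\le N$ satisfy $\frac1n\sum_{i<n}|X_{ki}|^2\le2$. Moreover $\sum_nn\,\mathbb P(|X_{11}|^2\ge2n)=\infty$. By the conditional Borel–Cantelli lemma, almost surely, for infinitely many $n$ one of these rows has $|X_{kn}|^2\ge2n$. For such $n$, any solution of (2) satisfies $\hat C_N\preceq\hat S_N$, since $u\le1$. The Cauchy–Schwarz inequality then gives
$$\frac1Nx_n^\dagger\hat C_N^{-1}x_n\ge\frac{|X_{kn}|^2}{N[\hat S_N]_{kk}}\ge2.$$
So $\hat w_n\le2/3$, and $\|\hat S_N-\hat C_N\|\ge\|x_n\|^2/(3n)\ge2/3$.

## 5. CONCLUSION

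The equivalence of $\hat C_N$ and $\hat S_N$ follows from an estimate on the explicit matrix $\hat S_N$ and from the monotonicity of Maronna's equation. Under (1) and a finite fourth moment, one comparison lemma gives existence, uniqueness and convergence, for the outlier conditions of both [1] and [2].

## A. PROOF OF THE RESULTS

Inequalities between vectors are coordinatewise. "Eventually" means almost surely for all large $n$, and $o(1)$ terms are uniform in the sample index. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The following classical facts are used.

**(F1)** (Bai–Yin [13]; [14, Thm. 5.11].) Under Assumption 1, if the array has i.i.d. centered entries with variance $\sigma^2$ and finite fourth moment, the extreme eigenvalues of $\frac1nXX^\dagger$ converge almost surely to $\sigma^2(\sqrt{1-\varepsilon}\pm\sqrt c)^2$.

**(F2)** ([14, Lemma B.26].) If $x$ has i.i.d. standardized entries bounded by $\ell$, $R$ is a deterministic matrix and $p\ge2$, then $\|x^\dagger Rx-\operatorname{tr}R\|_p\le K_{p,\ell}(\operatorname{tr}RR^\dagger)^{1/2}$. In particular, $\||b^\dagger x|^2\|_p\le(K_{p,\ell}+1)\|b\|^2$ for deterministic $b$.

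**(F3)** (Burkholder's inequality [14, Lemma 2.12], followed by Minkowski's.) For martingale differences $D_i$ and $p\ge2$, $\|\sum_iD_i\|_p^2\le K_p\sum_i\|D_i\|_p^2$.

Put $\mu=\frac12(\sqrt{1-\varepsilon}-\sqrt c)^2\in(0,1)$. By (F1), eventually
$$\mu I\preceq\tfrac1nXX^\dagger\preceq4I.\tag{5}$$

### A.1. A comparison principle

Call $H:(0,\infty)^d\to(0,\infty)^d$ *standard* if it is continuous, order preserving, and satisfies $H(tp)<tH(p)$ for all $p$ and all $t>1$.

**Lemma 1.** *Let $H$ be standard, $p\le H(p)$ and $H(p')\le p'$. Then $H$ has a unique fixed point $p^*$, and $p\le p^*\le p'$.*

*Proof.* Let $t=\max_ip_i/p_i'$. If $t>1$, then $p\le H(p)\le H(tp')<tH(p')\le tp'$, which fails at a maximizing index. So $p\le p'$. Applied to two fixed points, this proves uniqueness. The iterates of $H$ from $p$ increase and stay below $p'$, so they converge to a fixed point. ∎

*The system (4).* Its right-hand side is a standard map $H$ of $(\gamma_n,\alpha_{1,n},\dots)$. Indeed, $v$ and $h$ are non-increasing, and $v(tx)>v(x)/t$ and $h(tx)>h(x)/t$ for $t>1$. The map is also defined at $0$, and $p=H(0)>0$ satisfies $p\le H(p)$. Discarding the outlier sums in (4) shows that
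$$p'=\bar\gamma\,\big(1,\tfrac1Na_1^\dagger C_N^{-1}a_1,\dots,\tfrac1Na_{n-m}^\dagger C_N^{-1}a_{n-m}\big)$$
satisfies $H(p')\le p'$. Hence (4) has a unique positive solution, and $\gamma_n\le\bar\gamma$.

*The equation (2).* When (5) holds, define for $p\in(0,\infty)^n$
$$S(p)=\frac1n\sum_ip_iz_iz_i^\dagger,\qquad q_i(p)=\frac1Nz_i^\dagger S(p)^{-1}z_i,\qquad G_i(p)=u(q_i(p)).$$
Each $q_i$ is order reversing, and $q_i(tp)=q_i(p)/t$. Also $u(x/t)<tu(x)$ for $x\ge0$ and $t>1$. So $G$ and its positive multiples are standard. The solutions of (2) are exactly the matrices $S(\hat w)$ with $G(\hat w)=\hat w$, and $\hat S_N=S(w)$. Taking the trace of $S(p)^{-1}S(p)$ gives
$$\frac1n\sum_ip_iq_i(p)=1.\tag{6}$$

### A.2. The random matrix estimate

The next lemma is stated in coordinates in which the deterministic equivalent is the identity.

**Lemma 2.** *For each $n$, let $L$ and $A\succeq0$ be deterministic $N\times N$ matrices, and let $e_1,\dots,e_n$ be deterministic unit vectors. Put*
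$$\Sigma=LL^\dagger,\qquad\tau=\frac1N\operatorname{tr}\Sigma,\qquad\kappa=\frac{1-\varepsilon}{1+c\tau},$$
*and suppose that $\kappa\Sigma+A=I$. Let $\xi_i=Lx_i$ and $B=\frac1n\sum_{i\le m}\xi_i\xi_i^\dagger+A$. Then, almost surely,*
$$\max_j|e_j^\dagger B^{-1}e_j-1|\to0,\qquad\max_{i\le m}\Big|\frac1N\xi_i^\dagger B^{-1}\xi_i-\frac\tau{1+c\tau}\Big|\to0.$$

*Proof.* Since $\kappa\tau\le1$ and $\kappa+c\kappa\tau=1-\varepsilon$, we have $1-\varepsilon-c\le\kappa\le1$. Thus $\|\Sigma\|\le1/\kappa$ is bounded. By (5), eventually $B\succeq\mu\Sigma+A\succeq\mu I$.

*Step 1: truncation.* Form $X'$ by truncating the entries of $X$ at level $\ell$, then centering and standardizing them. The entries of $X-X'$ have variance $\sigma_\ell^2$, which tends to $0$ as $\ell\to\infty$. By (F1), almost surely $\limsup_nn^{-1/2}\|X-X'\|\le2\sigma_\ell$, and $X'$ also satisfies (5) eventually. Between two matrices satisfying (5), the quantities $B^{-1}$ and $N^{-1/2}\xi_i$ are bounded and Lipschitz in $n^{-1/2}X$ for the spectral norm, with constants independent of $n$ and $\ell$. Replacing $X$ by $X'$ therefore changes the limit superior of each maximum by $O(\sigma_\ell)$. So we may assume that the entries are bounded. Below, $K$ denotes constants independent of $n$.

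*Step 2: concentration.* Let $\eta=n^{-1/10}$ and
$$Q=(B+\eta I)^{-1},\qquad Q_i=\big(B-\tfrac1n\xi_i\xi_i^\dagger+\eta I\big)^{-1},\qquad d_i=\tfrac1N\xi_i^\dagger Q_i\xi_i.$$
Put $M=\mathbb EQ$ and $\tau'=\frac1N\operatorname{tr}\Sigma M$. The matrix $Q_i$ is independent of $x_i$ and has norm at most $1/\eta$. The Sherman–Morrison formula gives
$$Q\xi_i=\frac{Q_i\xi_i}{1+c_nd_i},\qquad0\preceq Q_i-Q\preceq\frac1nQ_i\xi_i\xi_i^\dagger Q_i.\tag{7}$$
For a deterministic unit vector $e$, (F2) then yields
$$\|e^\dagger(Q_i-Q)e\|_8\le Kn^{-1}\eta^{-2}=Kn^{-4/5}.\tag{8}$$
Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. Then $Q-M=\sum_i(\mathbb E_i-\mathbb E_{i-1})(Q-Q_i)$, so (F3) and (8) give
$$\|e^\dagger(Q-M)e\|_8\le Kn^{-3/10}.\tag{9}$$
By (8), the same bound holds with $Q_i$ in place of $Q$. Averaging it over an eigenbasis of $\Sigma$ gives $\|\frac1N\operatorname{tr}\Sigma Q_i-\tau'\|_8\le Kn^{-3/10}$. By (F2), $\|d_i-\frac1N\operatorname{tr}\Sigma Q_i\|_8\le Kn^{-1/2}/\eta$. Therefore
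$$\|d_i-\tau'\|_8\le Kn^{-3/10}.\tag{10}$$
Since $\sum_nn\cdot n^{-12/5}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely,
$$\max_j|e_j^\dagger(Q-M)e_j|\to0,\qquad\max_i|d_i-\tau'|\to0.\tag{11}$$
The same argument applies to a top eigenvector of $M$, which is deterministic. As $Q\preceq\mu^{-1}I$ eventually, it follows that $\|M\|$ is bounded.

*Step 3: the mean.* Take expectations in $I=Q(B+\eta I)$ and use (7):
$$I=M(A+\eta I)+\frac mn\,\mathbb E\,\frac{Q_1\xi_1\xi_1^\dagger}{1+c_nd_1}.$$
Replacing $d_1$ by $\tau'$ costs $o(1)$ in spectral norm. Indeed, for unit vectors $e$ and $f$, Hölder's inequality, (10) and (F2) give
$$\mathbb E\big[|d_1-\tau'|\,|e^\dagger Q_1\xi_1|\,|\xi_1^\dagger f|\big]\le Kn^{-3/10}/\eta\to0.$$
Also $\mathbb E[Q_1\xi_1\xi_1^\dagger]=(\mathbb EQ_1)\Sigma=M\Sigma+o(1)$ by (8). With $\kappa'=(1-\varepsilon)/(1+c\tau')$, we obtain $M(A+\kappa'\Sigma)=I+o(1)$. Writing $\Delta=\kappa'-\kappa$, this reads
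$$M+\Delta M\Sigma=I+o(1).\tag{12}$$
Hence $\kappa'M-\kappa I=\Delta M(I-\kappa\Sigma)+o(1)=\Delta MA+o(1)$. Multiplying by $\Sigma$ and taking the normalized trace,
$$\kappa'\tau'-\kappa\tau=\Delta\,\frac1N\operatorname{tr}MA\Sigma+o(1).$$
The left side equals $-\Delta/c$, because $\kappa+c\kappa\tau=\kappa'+c\kappa'\tau'$. The trace on the right is nonnegative, because $A=I-\kappa\Sigma$ commutes with $\Sigma$ and so $A\Sigma\succeq0$. Thus $\Delta\to0$. Now (12) gives $\|M-I\|\to0$, and hence $\tau'-\tau\to0$.

By (7), $\frac1N\xi_i^\dagger Q\xi_i=d_i/(1+c_nd_i)$. So (11) proves both claims with $Q$ in place of $B^{-1}$. Finally, $Q\preceq B^{-1}\preceq(1+\eta/\mu)Q$ eventually. ∎

### A.3. The model weights nearly solve the equation

**Lemma 3.** *For every admissible $u$, almost surely $\max_{i\le n}|G_i(w)/w_i-1|\to0$.*

*Proof.* Let $A_0=\frac1n\sum_jv(\alpha_{j,n})a_ja_j^\dagger$ and $T=h(\gamma_n)C_N+A_0$. Take
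$$L=\sqrt{v(\gamma_n)}\,T^{-1/2}C_N^{1/2},\qquad A=T^{-1/2}A_0T^{-1/2},\qquad e_j=\frac{T^{-1/2}a_j}{\|T^{-1/2}a_j\|}.$$
The first equation of (4) says that $\tau=\psi(\gamma_n)$. Hence $\kappa\Sigma+A=I$, and Lemma 2 applies with $B=T^{-1/2}\hat S_NT^{-1/2}$.

For $i\le m$ we have $\frac1N\xi_i^\dagger B^{-1}\xi_i=v(\gamma_n)q_i(w)$ and $v(\gamma_n)\ge v(\bar\gamma)>0$. By Lemma 2 and (3), $q_i(w)=g^{-1}(\gamma_n)+o(1)$. Since $u$ is uniformly continuous on compact sets, $G_i(w)=v(\gamma_n)(1+o(1))$.

For the outliers, Lemma 2, the Sherman–Morrison formula, (4) and (3) give
$$q_{m+j}(w)=(1+o(1))\frac1Na_j^\dagger T^{-1}a_j=\frac{(1+o(1))\,\alpha_{j,n}}{1+c_n\psi(\alpha_{j,n})}=(1+o(1))\,g^{-1}(\alpha_{j,n}).$$
Applying $u$ does not increase relative errors, because $u(x)/t\le u(tx)\le u(x)$ for $t\ge1$. So $G_{m+j}(w)=v(\alpha_{j,n})(1+o(1))$. ∎

### A.4. Proof of Theorem 2

*Part (i).* Fix $\lambda>1$ so close to $1$ that $\lambda u$ and $u/\lambda$ are admissible. Let $w^+$ and $w^-$ be their respective model weights. The maps associated with these two functions are $\lambda G$ and $G/\lambda$, so Lemma 3 gives
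$$G_i(w^\pm)=(\lambda^{\mp1}+o(1))\,w_i^\pm,\qquad G_i(w)=(1+o(1))\,w_i.\tag{13}$$
We apply Lemma 1 three times: to $G$ with the pair $(w^-,w^+)$, to $\lambda^{-1/2}G$ with $(w^-,w)$, and to $\lambda^{1/2}G$ with $(w,w^+)$. It follows that, eventually, $G$ has a unique fixed point $\hat w$, so that (2) has a unique solution, and
$$w^-\le\hat w\le w^+,\qquad w^-\le w\le w^+.\tag{14}$$

It remains to bound the width of this bracket. Put $q_i^\pm=q_i(w^\pm)$, so that $q_i^+\le q_i^-$. By (13), $w_i^\pm=(\lambda^{\pm1}+o(1))u(q_i^\pm)$. Inserting this in (6) gives $\frac1n\sum_i\phi(q_i^\pm)\to\lambda^{\mp1}$. Since $\phi$ is increasing,
$$\frac1n\sum_i|\phi(q_i^-)-\phi(q_i^+)|\to\lambda-\lambda^{-1}.$$
The function $u\circ\phi^{-1}$ extends continuously to $[0,\phi_\infty]$. So for each $\delta>0$ there is $K_\delta$ such that $|u(x)-u(y)|\le\delta+K_\delta|\phi(x)-\phi(y)|$ for all $x,y\ge0$. Consequently
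$$\limsup_n\frac1n\sum_i(w_i^+-w_i^-)\le\delta+(K_\delta+u(0))(\lambda-\lambda^{-1}).$$
The first $m$ terms of this sum are equal. By (14), the average is therefore at least
$$\frac mn\max_{i\le m}|\hat w_i-w_i|+\frac1n\sum_{i>m}|\hat w_i-w_i|.$$
Letting $\lambda\downarrow1$ along a sequence, and then $\delta\downarrow0$, proves (i).

*Part (ii).* Eventually $\hat S_N\succeq\mu v(\bar\gamma)C_N$ and $\|x_i\|^2\le4n$, by (5). With the hypothesis on the outliers, this gives a constant $\rho$ such that eventually $q_i(w)\le\rho$ for all $i\le n$. Fix $t>1$. By compactness,
$$\theta=\max_{0\le x\le t\rho}\frac{u(x/t)}{tu(x)}<1.$$
Using $q_i(tp)=q_i(p)/t$ and Lemma 3, we have eventually
$$G(tw)\le\theta t\,G(w)\le tw,\qquad G(w/t)\ge\frac{G(w)}{\theta t}\ge\frac wt.$$
Lemma 1 gives $w/t\le\hat w\le tw$. Letting $t\downarrow1$ along a sequence proves (ii). ∎

### A.5. Proof of Theorem 1

Under condition (a), (5) gives eventually
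$$\|\hat C_N-\hat S_N\|\le4\|C_N\|\max_{i\le m}|\hat w_i-w_i|+\max_j\|a_j\|^2\,\frac1n\sum_{i>m}|\hat w_i-w_i|,$$
which tends to zero by Theorem 2(i).

Under condition (b), $\max_j\frac1Na_j^\dagger C_N^{-1}a_j$ is bounded. So is $\|\hat S_N\|$ eventually, by (5) and $v\le u(0)$. Theorem 2(ii) then gives
$$\|\hat C_N-\hat S_N\|\le\|\hat S_N\|\max_i|\hat w_i/w_i-1|\to0.\qquad∎$$

## B. REFERENCES

[1] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

[2] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," *IEEE Transactions on Signal Processing*, vol. 63, 2015, arXiv:1503.01245.

[3] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *The Annals of Statistics*, vol. 4, no. 1, pp. 51–67, 1976.

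[4] R. Couillet, F. Pascal, and J. W. Silverstein, "Robust estimates of covariance matrices in the large dimensional regime," *IEEE Transactions on Information Theory*, vol. 60, 2014, arXiv:1204.5320.

[5] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *Journal of Multivariate Analysis*, vol. 139, 2015, arXiv:1311.7034.

[6] T. Zhang, X. Cheng, and A. Singer, "Marchenko-Pastur law for Tyler's and Maronna's M-estimators," arXiv:1401.3424, 2014.

[7] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: non-asymptotic concentration results," arXiv:2206.10167, 2022.

[8] C. Louart and R. Couillet, "A concentration of measure and random matrix approach to large dimensional robust statistics," arXiv:2006.09728, 2020.

[9] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statistics and Probability Letters*, vol. 81, no. 5, pp. 592–602, 2011.

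[10] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *The Annals of Statistics*, vol. 19, pp. 2102–2119, 1991.

[11] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, no. 7, pp. 1341–1347, 1995.

[12] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *The Annals of Probability*, vol. 26, no. 1, pp. 316–345, 1998.

[13] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *The Annals of Probability*, vol. 21, no. 3, pp. 1275–1294, 1993.

[14] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.
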